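\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Orth}{\mathrm{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Solving the Gromov-Wasserstein problem to relative accuracy by cutting planes in low dimensional Euclidean spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ryner, Kronqvist and Karlsson gave a cutting plane algorithm for the squared Euclidean Gromov-Wasserstein problem between $n$ points in $\mR^{\ell_x}$ and $n$ points in $\mR^{\ell_y}$, and proved that its optimality gap tends to zero. We prove that, on centered data in fixed dimensions, the same algorithm certifies a multiplicative $(1+\epsilon)$-approximation in a number of iterations that is polynomial in $n$ and $1/\epsilon$. With $r=\ell_x\ell_y$ and $d=\min(\ell_x,\ell_y)\ge2$, this number is
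\[
O\big(\epsilon^{-r/2}(1+n\epsilon^{3/2})^{d/2}+n^{d/2}\operatorname{polylog} n\big).
\]
The bound does not depend on the coordinates, on their conditioning, or on how small the optimal value is. For congruent clouds it gives exact termination. The exponent $d/2$ is optimal for the algorithm, and the exponent $r/2$ is optimal for every rule of choosing the cuts. The proof rests on a count of the approximate symmetries of a point cloud.
\end{abstract}

\section{Introduction}

The Gromov-Wasserstein discrepancy \cite{memoli,peyre} compares two shapes through their internal distances, and so needs neither a common frame nor known correspondences. In molecular and morphological applications the shapes are often almost congruent and almost symmetric. The discrepancy is then tiny compared with the size of the objects, and many different assignments compete for the optimum. An additive error bound says little in this situation. What is needed is a small \emph{relative} error.

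Ryner, Kronqvist and Karlsson \cite{rkk} wrote the squared Euclidean problem as a concave minimization in $r+1$ variables, where $r=\ell_x\ell_y$, and solved it by cutting planes, at the cost of one optimal transport problem per cut. Their Theorem~1 states that the gap between the upper and lower bounds tends to zero. It gives no rate, and none for the relative error that is used in their experiments.

Additive guarantees are known for other methods. The grid method of Vavasis \cite{vavasis} minimizes a concave quadratic of rank $r$ with $O(\epsilon^{-r/2})$ linear programs, up to $\epsilon$ times the \emph{range} of the objective. Closest to the present work, Soubrier, Woollard, Warren and Dao Duc \cite{soubrier} replace the cuts of \cite{rkk} by those of Kamenev's sandwich algorithm. They reach additive accuracy $\epsilon$ in time polynomial in $n$ and $1/\epsilon$, also for weighted clouds and other objectives. These guarantees do not control the relative error, since the optimal value can be an arbitrarily small fraction of the range. For the different problem of Wasserstein alignment under rigid motions of the plane, there are multiplicative approximations \cite{cabello} and, for squared costs, an exact polynomial algorithm \cite{rubix}.

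In this paper we analyze the algorithm of \cite{rkk} itself. The contributions are the following.
\begin{itemize}
\item We bound the number of iterations needed for relative gap $\epsilon$ in terms of $n$, $\epsilon$ and the dimensions only (Theorem~\ref{thm:main}). In the plane the bound is $O(\epsilon^{-2}+n\epsilon^{-1/2}+n\operatorname{polylog}n)$. In three dimensions it is $n^{3/2}\operatorname{polylog}n$ for fixed $\epsilon$.
\item We construct point clouds on which any family of cuts needs order $\min(n^r,\epsilon^{-r/2})$ members (Theorem~\ref{thm:grid}). It follows that the worst-case iteration count is $\Theta(\epsilon^{-r/2})$ for $n^{-2}\le\epsilon\le n^{-2/3}$. It also follows that the worst-case additive gap after $N$ iterations is $\Theta(N^{-2/r})$, and that no other cutting rule has a better rate.
\item We show that the algorithm needs order $n^{d/2}$ iterations on well spread points on a sphere, even for $\epsilon=1$ (Theorem~\ref{thm:sphere}). For fixed $\epsilon$ the upper bound is therefore sharp up to logarithms.
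\end{itemize}

Section~\ref{sec:problem} recalls the problem and the algorithm. Section~\ref{sec:geometry} describes the geometry of the assignments with small cost, and Section~\ref{sec:convergence} uses it to prove the main theorem. The lower bounds are in Section~\ref{sec:examples}.

\section{The Gromov-Wasserstein problem and the cutting plane algorithm}\label{sec:problem}

Let $x_1,\dots,x_n\in\mR^{\ell_x}$ and $y_1,\dots,y_n\in\mR^{\ell_y}$, where $n\ge2$ and repetitions are allowed. Translations do not change the problem, and we assume throughout that $\sum_ix_i=0$ and $\sum_iy_i=0$. Put
\[
r=\ell_x\ell_y,\qquad d=\min(\ell_x,\ell_y),\qquad
q=\begin{cases}d/2,&d\ge2,\\0,&d=1,\end{cases}
\]
and note that $3q<r$. We write $|\cdot|$ for Euclidean and Frobenius norms, and logarithms are to base two. The letters $c,C$ denote positive constants that depend only on the dimensions and may change from line to line.

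The problem is to find $G^*=\min_\pi G(\pi)$ over all permutations $\pi$, where
\[
G(\pi)=\frac1{8n^2}\sum_{i,i'}\big(|x_i-x_{i'}|^2-|y_{\pi(i)}-y_{\pi(i')}|^2\big)^2 .
\]
This is the objective of \cite{rkk} divided by $4n^2$. Define the matrices $X=n^{-1/2}(x_1,\dots,x_n)$ and $Y_\pi=n^{-1/2}(y_{\pi(1)},\dots,y_{\pi(n)})$, and let
\[
K=X^TX,\quad K_\pi=Y_\pi^TY_\pi,\quad W_\pi=XY_\pi^T,\quad
w_\pi=\frac1{2n}\sum_i|x_i|^2|y_{\pi(i)}|^2 .
\]
Let $\chi_i=|x_i|^2-|y_{\pi(i)}|^2$. The rows of $K$ and $K_\pi$ sum to zero, so expanding the square gives
\begin{equation}\label{eq:G}
G(\pi)=\frac1{4n}\sum_i\chi_i^2+\frac1{4n^2}\Big(\sum_i\chi_i\Big)^2+\frac12|K-K_\pi|^2
=c_0-|W_\pi|^2-w_\pi ,
\end{equation}
with $c_0$ independent of $\pi$. In particular,
\begin{equation}\label{eq:gram}
2G(\pi)\ge|K-K_\pi|^2=|K|^2+|K_\pi|^2-2|W_\pi|^2 .
\end{equation}

Thus $G^*$ is the minimum of the concave function $g(W,w)=c_0-|W|^2-w$ over the convex hull $\cF\subset\mR^{r+1}$ of the points $(W_\pi,w_\pi)$. For $A\in\mR^{\ell_x\times\ell_y}$, the function
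\[
g_A(W,w)=g(W,w)+|W-A|^2=c_0+|A|^2-2\langle A,W\rangle-w
\]
is affine. Its minimum over $\cF$,
\begin{equation}\label{eq:D}
D(A)=\min_\pi\big(G(\pi)+|W_\pi-A|^2\big),
\end{equation}
is therefore found by solving a linear assignment problem. The identity $G^*=\min_AD(A)$ is the variational formula of \cite{zhang}. Algorithm~\ref{alg} is the algorithm of \cite{rkk} in this notation, without its stopping test. Ties may be broken arbitrarily.

\begin{algorithm}
\caption{The cutting plane algorithm of \cite{rkk}}\label{alg}
\begin{algorithmic}
\State $Q_1\gets$ the smallest coordinate box containing $\cF$ \hfill ($2r+2$ constraints)
\For{$j=1,2,\dots$}
\State $p_j=(A_j,\omega_j)\gets$ a minimizer of $g$ on $Q_j$
\State $L_j\gets g(p_j)$ \hfill (lower bound)
\State $\pi_j\gets$ a permutation attaining $D(A_j)$
\State $U_j\gets\min_{i\le j}G(\pi_i)$ \hfill (upper bound)
\State $Q_{j+1}\gets Q_j\cap\{g_{A_j}\ge D(A_j)\}$ \hfill (new cut)
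\EndFor
\end{algorithmic}
\end{algorithm}

We have $L_1\le L_2\le\dots\le G^*\le U_j$. Put $S=|X|\,|Y_\pi|$, which does not depend on $\pi$. The Cauchy-Schwarz inequality, applied to each entry, gives $|W|\le S$ on $Q_1$.

The proof in \cite{rkk} separates the iterates by a multiple of the gap. They are in fact separated by its square root, and a standard packing argument then shows that the algorithm attains the exponent of the grid method \cite{vavasis}.

\begin{prop}\label{prop:sep}
For $i<j\le N$ it holds that
\begin{equation}\label{eq:sep}
|A_i-A_j|^2\ge D(A_i)-L_j\ge U_N-L_N .
\end{equation}
Consequently, $U_N-L_N\le4S^2(N^{1/r}-1)^{-2}$ for $N\ge2$.
\end{prop}

\begin{proof}
The first inequality says that $p_j$ satisfies the $i$th cut. The second follows from $D(A_i)\ge G(\pi_i)\ge U_N$ and $L_j\le L_N$. If $\gamma=U_N-L_N>0$, the open balls of radius $\sqrt\gamma/2$ around $A_1,\dots,A_N$ are disjoint and lie in a ball of radius $S+\sqrt\gamma/2$ in $\mR^r$. Comparing volumes gives the last claim.
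\end{proof}

\section{The low rank structure of nearly isometric assignments}\label{sec:geometry}

Proposition~\ref{prop:sep} treats the whole box as a candidate region. For a relative bound we need the size of the much smaller sets
\[
\cS_t=\{W_\pi:\ G(\pi)\le t^2\}.
\]

\subsection{Counting approximate symmetries}

Let $\vol$ be the uniform probability measure on the unit sphere of $\mR^k$. For orthonormal vectors, the next statement is a case of the Brascamp-Lieb inequalities on the orthogonal group in \cite{bclm}. For general vectors it belongs to the nonlinear Brascamp-Lieb theory \cite{bbbcf}. We need a constant that is uniform in the vectors, and give a direct proof.

\begin{prop}\label{prop:BL}
Let $\theta_1,\dots,\theta_k\in\mR^k$ be unit vectors with $|\det(\theta_1,\dots,\theta_k)|\ge\delta>0$, let $E_1,\dots,E_k$ be open subsets of the unit sphere, and let $O$ be Haar distributed on $\Orth(k)$. Then
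\[
\mP(O\theta_j\in E_j\text{ for all }j)\le C(k,\delta)\prod_{j=1}^k\vol(E_j)^{1/2}.
\]
\end{prop}

\begin{proof}
In this proof constants depend on $k$ and $\delta$. We use induction on $k$, the case $k=1$ being trivial. Cover $\Orth(k)$ by $C$ open balls of radius $\delta/(2k)$. On the ball with center $O_0\in\Orth(k)$, the point $O\theta_j$ lies in the open cap of that radius around $O_0\theta_j$. By treating each ball separately and intersecting $E_j$ with this cap, we may assume that
\begin{equation}\label{eq:transversal}
|\det(z_1,\dots,z_k)|\ge\delta/2\qquad\text{whenever }z_j\in E_j\text{ for all }j .
\end{equation}

For $j<k$ let $\alpha_j=\langle\theta_j,\theta_k\rangle$. Then $1-\alpha_j^2\ge\delta^2$, and the normalized projections of $\theta_1,\dots,\theta_{k-1}$ on $\theta_k^\perp$ have determinant at least $\delta$ in absolute value. Given $z=O\theta_k$, the map $O$ is a uniformly distributed isometry from $\theta_k^\perp$ to $z^\perp$. Let $z_1,\dots,z_{k-1}$ be conditionally independent given $z$, with $z_j$ uniform among the unit vectors satisfying $\langle z,z_j\rangle=\alpha_j$. By the induction hypothesis and the Cauchy-Schwarz inequality, the probability in the statement is at most
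\[
C\,\mE\Big[1_{E_k}(z)\prod_{j<k}\mP(z_j\in E_j\mid z)^{1/2}\Big]\le C\vol(E_k)^{1/2}J^{1/2},
\]
where $J=\mP(z\in E_k,\text{ and }z_j\in E_j\text{ for all }j<k)$.

The law of $(z,z_1,\dots,z_{k-1})$ is the weak limit, as $h\to0$, of the law of $k$ independent uniform points conditioned on $|\langle z,z_j\rangle-\alpha_j|<h$ for all $j<k$. For small $h$ this event has probability at least $ch^{k-1}$. For fixed $z_j\in E_j$, the map $z\mapsto(\langle z,z_j\rangle)_{j<k}$ is at most two-to-one on $E_k$, and its Jacobian there is $|\det(z_1,\dots,z_{k-1},z)|\ge\delta/2$ by \eqref{eq:transversal}. So the event confines $z\in E_k$ to a set of measure at most $Ch^{k-1}$. Since the sets $E_j$ are open, passing to the limit gives $J\le C\prod_{j<k}\vol(E_j)$.
\end{proof}

\begin{prop}\label{prop:sym}
Let $\xi_1,\dots,\xi_n,\zeta_1,\dots,\zeta_n\in\mR^k$ with $\sum_i\xi_i\xi_i^T=I$, and let $\tau>0$. Then the set
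\[
\mathcal O_\tau=\Big\{O\in\Orth(k):\ \sum_i\min_j|O\xi_i-\zeta_j|^2\le\tau^2\Big\}
\]
can be covered by $C(k)\,n^{k/2}$ balls of radius $\tau$.
\end{prop}

\begin{proof}
We may assume that $\tau$ is small. Take a maximal $\tau$-separated subset of $\mathcal O_\tau$, and let $M$ be its size. Draw $k$ independent indices, choosing $i$ with probability $|\xi_i|^2/k$, and let $\theta_1,\dots,\theta_k$ be the corresponding unit vectors $\xi_i/|\xi_i|$. By the Cauchy-Binet formula, $\det(\theta_1,\dots,\theta_k)^2$ has mean $2\delta$, where $\delta=k!/(2k^k)$. It is at most $1$, so it is at least $\delta$ with probability at least $\delta$.

For a fixed $O\in\mathcal O_\tau$, the sum of $\min_j|O\xi_i-\zeta_j|^2/|\xi_i|^2$ over the drawn indices has mean at most $\tau^2$. It therefore exceeds $2\tau^2/\delta$ with probability at most $\delta/2$. Hence there is a draw with squared determinant at least $\delta$ for which this sum is at most $2\tau^2/\delta$ for at least $\delta M/2$ of the chosen matrices.

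Each of these matrices, and each orthogonal matrix within $\tau/2$ of one of them, maps $\theta_1,\dots,\theta_k$ into the open $C\tau$-neighborhood $E$ of $\{\zeta_j/|\zeta_j|:\zeta_j\ne0\}$ in the sphere. Since $\vol(E)\le Cn\tau^{k-1}$ and $\Orth(k)$ has dimension $k(k-1)/2$, Proposition~\ref{prop:BL} gives
\[
cM\tau^{k(k-1)/2}\le C(n\tau^{k-1})^{k/2}.
\]
The powers of $\tau$ cancel, and $M\le Cn^{k/2}$.
\end{proof}

\subsection{Covering and rigidity}

We now treat clouds with arbitrary covariances. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$, with an orthonormal eigenbasis $u_1,\dots,u_n$. Let $\mu_1\ge\mu_2\ge\cdots$ be those of $K_\pi$, with an orthonormal eigenbasis $v^\pi_1,\dots,v^\pi_n$ obtained from a fixed one by permuting the entries. Both sequences of eigenvalues are extended by zeros. The matrix with entries $T_{ab}=\langle u_a,v_b^\pi\rangle$ is orthogonal. By \eqref{eq:gram} and Weyl's inequality,
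\begin{equation}\label{eq:spectral}
\sum_{a,b}(\lambda_a-\mu_b)^2T_{ab}^2=|K-K_\pi|^2\le2G(\pi),\qquad|\lambda_a-\mu_a|\le\sqrt{2G(\pi)} .
\end{equation}
In the principal axes of the two clouds, which do not depend on $\pi$, the entries of $W_\pi$ are $\sqrt{\lambda_a\mu_b}\,T_{ab}$.

\begin{prop}\label{prop:cover}
For $t>0$ and $0<h\le1$, the set $\cS_t$ can be covered by $Ch^{-r}(1+nh^3)^q$ balls of radius $ht$. In particular, $Cn^q$ balls of radius $t$ suffice.
\end{prop}

\begin{proof}
Let $G(\pi)\le t^2$, so that $|\lambda_a-\mu_a|\le2t$. Split the indices with $\lambda_a>0$ into blocks by cutting between $a$ and $a+1$ whenever $\lambda_{a+1}<\lambda_a/2$. Call a block \emph{large} if all its eigenvalues are at least $8t$. On large blocks both $\lambda_a$ and $\mu_a$ are positive, so their sizes add up to at most $d$. For all other indices, $\lambda_a,\mu_a\le Ct$.

Suppose that one of $a,b$ lies in a large block and the other lies outside that block. Then $m=\max(\lambda_a,\lambda_b)\ge8t$, and
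\begin{equation}\label{eq:gap}
|\lambda_a-\mu_b|\ge m/2-2t\ge m/4,\qquad\sqrt{\lambda_a\mu_b}\le2m .
\end{equation}
Together with \eqref{eq:spectral}, this shows that every entry of $W_\pi$ outside the large diagonal blocks is at most $Ct$ in absolute value. Each such entry contributes a factor $C/h$ to the covering number.

Consider a large block $B$ with size $k$ and smallest eigenvalue $\lambda$, and put $\tau=t/\lambda\le1$. Let $\mathsf U$ and $\mathsf V$ be the $k\times n$ matrices whose rows are $u_a$ and $v_a^\pi$ for $a\in B$. Write $\mathsf V=R\mathsf U+F$ with $R=\mathsf V\mathsf U^T$. By \eqref{eq:spectral} and \eqref{eq:gap},
\[
|F|^2=\sum_{a\notin B,\ b\in B}T_{ab}^2\le C\tau^2 .
\]
Since $RR^T=I-FF^T$, there is an $O\in\Orth(k)$ with $|R-O|\le C\tau^2$, and then $|\mathsf V-O\mathsf U|\le C\tau$. The columns of $\mathsf V$ are fixed vectors in permuted order. Hence $O$ lies in a set $\mathcal O_{C\tau}$ as in Proposition~\ref{prop:sym}, and this set does not depend on $\pi$.

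We cover the possible matrices $R$ by balls of radius $Ch\tau$. If $k=1$, then $C/h$ balls suffice. If $k\ge2$ and $\tau\le h$, it is enough to cover the possible matrices $O$. By Proposition~\ref{prop:sym}, the number of balls needed is at most
\[
Cn^{k/2}h^{-k(k-1)/2}=Ch^{-k^2}(nh^{k+1})^{k/2}\le Ch^{-k^2}(nh^3)^{k/2}.
\]
If $k\ge2$ and $\tau>h$, we cover the $C\tau^2$-neighborhood of the whole group by $C\tau^{-k(k-1)}$ balls of radius $C\tau^2$, and each of these by $C(\tau/h)^{k^2}$ balls of radius $h\tau$. This takes at most $Ch^{-k^2}$ balls.

The corresponding block of $W_\pi$ is obtained by multiplying the entries of $R^T$ by fixed numbers that are at most $C\lambda$, which turns the radius $Ch\tau$ into $Cht$. Multiplying the counts for all large blocks and all remaining entries gives $Ch^{-r}(1+nh^3)^q$ balls of radius $Cht$. Each of them is covered by $C$ balls of radius $ht$.
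\end{proof}

Proposition~\ref{prop:cover} treats one scale $t$, but the number of scales between $\sqrt{G^*}$ and $S$ is not bounded in terms of $n$. The next estimate will show that only $O(\log n)$ of them carry new structure. Put $\nu_k=\max(\lambda_k,\mu_k)$.

\begin{prop}\label{prop:rigid}
There is a constant $C_1\ge2$ such that, for all permutations $\pi,\sigma$ and all $k$ with $\nu_k>0$, the distance $s=|W_\pi-W_\sigma|$ satisfies
\[
s\le C_1n\Big(\nu_{k+1}+\frac{s^2+G(\pi)+G(\sigma)}{\nu_k}\Big).
\]
\end{prop}

\begin{proof}
Let $t^2=G(\pi)+G(\sigma)$, and denote the expression in parentheses by $\Delta^2$. If $t\ge\nu_k/4$, then $\Delta^2\ge2st/\nu_k\ge s/2$ and we are done. Otherwise $\lambda_k,\mu_k\ge\nu_k/2$ by \eqref{eq:spectral}. In the sum
\[
|K^{1/2}-K_\pi^{1/2}|^2=\sum_{a,b}\big(\sqrt{\lambda_a}-\sqrt{\mu_b}\big)^2T_{ab}^2,
\]
the terms with $\min(a,b)\le k$ then contribute at most $4t^2/\nu_k$, again by \eqref{eq:spectral}. The other terms contribute at most $\sum_{a>k}(\lambda_a+\mu_a)\le C\nu_{k+1}$. For any $n\times n$ matrix $Z$ we have $|XZ|=|K^{1/2}Z|$ and $|Y_\pi Z|=|K_\pi^{1/2}Z|$. Hence, if $Z$ has operator norm at most $2$,
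\begin{equation}\label{eq:transfer}
\big||XZ|-|Y_\pi Z|\big|\le C\Delta ,
\end{equation}
and the same holds for $\sigma$.

Let $\Pi$ be the orthogonal projection on the span of $u_1,\dots,u_k$. Since $K\succeq\lambda_k\Pi$, we have $|(Y_\pi-Y_\sigma)\Pi|^2\le s^2/\lambda_k\le2\Delta^2$. Moreover $|X(I-\Pi)|\le C\Delta$, so \eqref{eq:transfer} bounds $|Y_\pi(I-\Pi)|$ and $|Y_\sigma(I-\Pi)|$ by $C\Delta$. It follows that $|Y_\pi-Y_\sigma|\le C\Delta$.

Let $\kappa=\sigma^{-1}\pi$, and let $P$ be its permutation matrix, so that $Y_\pi=Y_\sigma P$. By \eqref{eq:transfer} for $\sigma$ and $Z=P-I$, we also have $|X(P-I)|\le C\Delta$. The Cauchy-Schwarz inequality now gives
\[
\sum_i|x_{\kappa(i)}-x_i|\le Cn\Delta,\qquad\sum_i|y_{\pi(i)}-y_{\sigma(i)}|\le Cn\Delta .
\]
Choose one point on each cycle of $\kappa$, and let $\bar x_i$ be the point chosen on the cycle of $i$. Then $|x_i-\bar x_i|\le Cn\Delta$. The vectors $y_{\pi(i)}-y_{\sigma(i)}$ sum to zero over each cycle, and therefore
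\[
s=\Big|\frac1n\sum_i(x_i-\bar x_i)(y_{\pi(i)}-y_{\sigma(i)})^T\Big|\le Cn\Delta^2 .\qedhere
\]
\end{proof}

\section{Convergence of Algorithm~\ref{alg} in relative error}\label{sec:convergence}

We can now state the main result.

\begin{thm}\label{thm:main}
There is a constant $C$, depending only on $\ell_x$ and $\ell_y$, with the following property. For all centered clouds of $n$ points and all $0<\epsilon\le1$, Algorithm~\ref{alg} satisfies
\[
U_N-L_N\le\epsilon\,G^*\qquad\text{whenever}\qquad
N\ge C\epsilon^{-r/2}(1+n\epsilon^{3/2})^q+Cn^q(\log n)^C .
\]
\end{thm}

At that point $U_N\le(1+\epsilon)G^*$, and the computable stopping test $U_N-L_N\le\epsilon U_N$ is met. If the clouds are congruent, then $G^*=0$, and the choice $\epsilon=1$ shows that the gap is exactly zero after $Cn^q(\log n)^C$ iterations. If $\epsilon\le n^{-2/3}$, the bound reduces to $C\epsilon^{-r/2}$, because $3q<r$.

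Call iteration $j$ \emph{near} if $D(A_j)\le2G^*$, and \emph{far} otherwise. We count the two kinds separately.

\subsection{The near iterations}

\begin{prop}\label{prop:near}
If $U_N-L_N>\epsilon G^*$, then at most $C\epsilon^{-r/2}(1+n\epsilon^{3/2})^q$ of the first $N$ iterations are near.
\end{prop}

\begin{proof}
Suppose first that $G^*=0$. The near iterates are distinct by \eqref{eq:sep}, and they lie in $\cS_t$ for every $t>0$. Letting $t\to0$ in Proposition~\ref{prop:cover} shows that there are at most $Cn^q$ of them. This is within the claimed bound, since $3q<r$.

Now let $G^*>0$. For a near iteration $j$, define $h_j\in[\sqrt\epsilon,1]$ by $h_j^2=\max(\epsilon,D(A_j)/G^*-1)$. By \eqref{eq:D}, the point $A_j$ lies within $h_j\sqrt{G^*}$ of $W_{\pi_j}\in\cS_{\sqrt{2G^*}}$. By \eqref{eq:sep}, near iterations $i<j\le N$ satisfy $|A_i-A_j|\ge h_i\sqrt{G^*}$. Proposition~\ref{prop:cover} and a volume comparison thus bound the number of near iterations with $h/2<h_j\le h$ by
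\[
Ch^{-r}(1+nh^3)^q\le C(h^{-r}+n^qh^{3q-r}).
\]
Sum this over the values $h=1,\frac12,\frac14,\dots$ that are at least $\sqrt\epsilon$. Both series are geometric and are dominated by their last terms.
\end{proof}

\subsection{The far iterations}

If $\nu_1=0$ there are no far iterations, so assume that $\nu_1>0$. Put $\eta=10^{-3}$ and $H=C_1n/\eta$. For each $k$ with $\nu_k>0$ define
\[
b_k=\nu_k/H,\qquad I_k=[H\nu_{k+1},\,b_k].
\]
There are at most $\max(\ell_x,\ell_y)$ such intervals. Some may be empty, and the last one contains $0$. By Proposition~\ref{prop:rigid}, the distance $s=|W_\pi-W_\sigma|$ satisfies
\begin{equation}\label{eq:rigid}
s\le\eta\rho+\frac{\eta}{b_k}\big(s^2+G(\pi)+G(\sigma)\big)\qquad\text{for every }\rho\in I_k .
\end{equation}

By \eqref{eq:G} and $S\le C\nu_1$, all the numbers $\sqrt{G(\pi)}$ and $|A_j-W_\pi|$ lie in $[0,C\sqrt n\,\nu_1]$. Call a number in this range \emph{critical} if it lies in no $I_k$. A critical number either exceeds $\nu_1$ or lies in one of the intervals $(\nu_k/H,H\nu_k)$. So the critical numbers are covered by $C\log n$ intervals of the form $[t,2t]$ with $t>0$.

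We say that a far iteration $j$ is \emph{attached} to a permutation $\sigma$ if
\[
G(\sigma)\le D(A_j)\qquad\text{and}\qquad|A_j-W_\sigma|^2\le2D(A_j).
\]

\begin{prop}\label{prop:ref}
There is a set of at most $Cn^q\log n$ permutations such that every far iteration is attached to one of them.
\end{prop}

\begin{proof}
Go through the permutations in order of increasing $G$, and keep $\pi$ if $|W_\pi-W_\sigma|^2>G(\pi)$ for every $\sigma$ kept so far. Then for every $\pi$ there is a kept $\sigma$ with $G(\sigma)\le G(\pi)$ and $|W_\pi-W_\sigma|^2\le G(\pi)$. Apply this to $\pi_j$. Since $D(A_j)=G(\pi_j)+|A_j-W_{\pi_j}|^2$, a far iteration $j$ is attached to the resulting $\sigma$.

It remains to count. Two distinct kept permutations have $s=|W_\pi-W_\sigma|$ larger than both $\sqrt{G(\pi)}$ and $\sqrt{G(\sigma)}$. By Proposition~\ref{prop:cover}, at most $Cn^q$ kept permutations have $\sqrt G\in[t,2t]$. Hence at most $Cn^q\log n$ have a critical value of $\sqrt G$.

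If $\sqrt{G(\pi)}$ and $\sqrt{G(\sigma)}$ both lie in $I_k$, then \eqref{eq:rigid} with $\rho=\sqrt{G(\pi)}$ gives $s\le\eta s+3\eta s^2/b_k$, and so $s\ge b_k$. The kept permutations with $\sqrt G\in I_k$ thus give $b_k$-separated points of $\cS_{b_k}$, and there are at most $Cn^q$ of them.
\end{proof}

The separation \eqref{eq:sep} alone would allow an attached iterate at every scale. To exclude this we use the optimality conditions of the relaxed problems.

\begin{prop}\label{prop:attached}
At most $C(\log n)^C$ iterations are attached to any given permutation $\sigma$.
\end{prop}

\begin{proof}
For every iteration $j$ put $z_j=A_j-W_\sigma$ and $\rho_j=|z_j|$. Recall that $L_j\le G^*\le G(\sigma)$.

\emph{Step 1: few iterations at each scale.}
An attached iteration satisfies
\[
\max\big(G(\sigma),\rho_j^2/2\big)\le D(A_j)\le G(\sigma)+\rho_j^2 .
\]
If $i<j$ and $i$ is far, then $|A_i-A_j|^2\ge D(A_i)/2$ by \eqref{eq:sep}. Comparing volumes, we see that at most $C$ attached iterations have $\sqrt{D(A_j)}$ in a given interval $[t,2t]$. In particular, at most $C$ have $G(\sigma)>\eta\rho_j^2$. For the other attached iterations $D(A_j)$ is comparable to $\rho_j^2$. So they have $\rho_j>0$, and at most $C$ of them have $\rho_j$ in a given interval $[t,2t]$.

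Call an attached iteration \emph{quiet} if $G(\sigma)\le\eta\rho_j^2$ and $\rho_j$ lies in some $I_k$. All but $C\log n$ attached iterations are quiet.

\emph{Step 2: a lower bound on $D$.}
Let $j$ be quiet with $\rho_j\in I_k$. We claim that
\begin{equation}\label{eq:flat}
D(W_\sigma+z)\ge|z|^2-4\eta\rho_j|z|\qquad\text{whenever }|z|\le10b_k .
\end{equation}
Let $\pi$ be any permutation and $s=|W_\pi-W_\sigma|$. Since $G(\sigma)/b_k\le\rho_j$, inequality \eqref{eq:rigid} gives $2s|z|\le4\eta\rho_j|z|+20\eta(s^2+G(\pi))$. Hence
\[
G(\pi)+|W_\pi-W_\sigma-z|^2\ge G(\pi)+s^2-2s|z|+|z|^2\ge|z|^2-4\eta\rho_j|z| ,
\]
which proves \eqref{eq:flat}.

\emph{Step 3: descending sequences are short.}
A sequence $j_1<j_2<\cdots$ of quiet iterations is \emph{descending} if $\rho_{j_1}\ge\rho_{j_2}\ge\cdots$. Suppose that $i<j$ belong to such a sequence and that $\rho_i,\rho_j$ lie in the same $I_k$. By \eqref{eq:sep} and \eqref{eq:flat},
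\[
|z_i-z_j|^2\ge D(A_i)-L_j\ge\rho_i^2-4\eta\rho_i\rho_j-\eta\rho_j^2 .
\]
Thus $2\langle z_i,z_j\rangle\le(1+5\eta)\rho_i\rho_j$, and the angle between $z_i$ and $z_j$ exceeds $45^\circ$. Only boundedly many directions in $\mR^r$ are pairwise this far apart. So every descending sequence has length at most a constant $C_2$.

Call a quiet iteration \emph{regular} if $L_j\ge-4\rho_j^2$. If $j$ is quiet but not regular, then \eqref{eq:sep} gives $|z_i-z_j|>2\rho_j$, and hence $\rho_i>\rho_j$, for every $i<j$. These iterations therefore form a descending sequence. It follows that all but $C\log n$ attached iterations are regular.

\emph{Step 4: optimality conditions.}
Write the constraints as affine inequalities $\phi\ge0$. The $m$th cut is $\phi_m=g_{A_m}-D(A_m)$, and
\begin{equation}\label{eq:slack}
\phi_m(p_i)=L_i+|z_i-z_m|^2-D(A_m)\qquad\text{for all }i,m .
\end{equation}
Let $j$ be regular. The functions $g$ and $g_{A_j}$ have the same value and gradient at the minimizer $p_j$. By the Karush-Kuhn-Tucker conditions and Carath\'eodory's theorem, there is an identity of affine functions
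\begin{equation}\label{eq:kkt}
g_{A_j}-L_j=\sum_{\phi\in\Phi_j}\beta_\phi\,\phi,\qquad\beta_\phi>0,
\end{equation}
where $\Phi_j$ consists of at most $r+1$ constraints of $Q_j$, all vanishing at $p_j$. Fix one such identity. A cut $\phi_m\in\Phi_j$ is \emph{local} if $\rho_m<10\rho_j$. All other members of $\Phi_j$, including box constraints, are the \emph{parents} of $j$.

If the cut $\phi_m$ is a parent of $j$, then $m<j$ and $\rho_m\ge10\rho_j$. By \eqref{eq:slack},
\[
D(A_m)\ge(\rho_m-\rho_j)^2-4\rho_j^2\ge\rho_m^2/2>2G(\sigma),
\]
so iteration $m$ is also attached to $\sigma$.

We next show that the coefficients of the local cuts in \eqref{eq:kkt} sum to at most $2$. Let $w_{\min}=\min_\pi w_\pi$. The matrices $W_\pi$ average to zero because the clouds are centered, and decreasing $w$ preserves every cut. So the point $p_0=(0,w_{\min})$ satisfies all constraints. By \eqref{eq:gram}, $|W_\sigma|^2\ge\nu_1^2/2-\eta\rho_j^2$. Since $\rho_j\le\eta\nu_1$, it follows that $|A_j|\ge\nu_1/2\ge22\rho_j$. A local cut thus has $|A_m-A_j|\le|A_j|/2$, and
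\[
\phi_m(p_0)=\phi_m(p_0)-\phi_m(p_j)=2\langle A_m,A_j\rangle+\omega_j-w_{\min}\ge|A_j|^2+\omega_j-w_{\min}.
\]
The left side of \eqref{eq:kkt} equals $2|A_j|^2+\omega_j-w_{\min}$ at $p_0$, and $\omega_j\ge w_{\min}$. This proves the bound on the coefficients.

\emph{Step 5: the parents determine the scale.}
Let $i$ and $j$ be regular iterations with the same set of parents. We claim that $\rho_i\ge\eta\rho_j$. Suppose not, and evaluate the identity \eqref{eq:kkt} of iteration $j$ at $p_i$. The left side is
\[
L_i+|z_i-z_j|^2-L_j\ge\big(-4\eta^2+(1-\eta)^2-\eta\big)\rho_j^2>\rho_j^2/2 .
\]
On the right side the parents vanish, since they are also parents of $i$. For a local cut, \eqref{eq:slack} and \eqref{eq:flat} give
\[
\phi_m(p_i)\le\eta\rho_j^2+(\rho_m+\eta\rho_j)^2-\rho_m^2+4\eta\rho_j\rho_m\le62\eta\rho_j^2 .
\]
So the right side is at most $124\eta\rho_j^2<\rho_j^2/2$, a contradiction. By the claim and Step~1, at most $C$ regular iterations share a given set of parents.

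\emph{Step 6: counting.}
Identify each attached iteration with its cut. Assign generation $0$ to the box constraints and to the attached iterations that are not regular. The generation of a regular iteration is one more than the largest generation of its parents, or $1$ if it has none. An iteration of generation $h\ge1$ is the last member of a descending sequence of length $h$, so $h\le C_2$ by Step~3.

Let $M_h$ be the number of constraints of generation at most $h$. Then $M_0\le C\log n$, and Step~5 gives
\[
M_{h+1}\le M_0+C(M_h+1)^{r+1}.
\]
Applying this $C_2$ times proves the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Suppose that $U_N-L_N>\epsilon G^*$. By Proposition~\ref{prop:near}, at most $C\epsilon^{-r/2}(1+n\epsilon^{3/2})^q$ of the first $N$ iterations are near. By Propositions~\ref{prop:ref} and~\ref{prop:attached}, at most $Cn^q(\log n)^C$ are far. So $N$ is at most the sum of these two numbers, and the theorem follows after increasing $C$. \qed

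\section{Worst-case examples}\label{sec:examples}

\subsection{Dependence on the accuracy}

The first example has a full dimensional grid of optimal solutions. The resulting bound holds regardless of how the cuts are chosen.

\begin{thm}\label{thm:grid}
For all $\ell_x,\ell_y\ge1$ and all sufficiently large $n$, there are centered clouds of $n$ points with $c\le S\le C$ and $G^*\le C$ for which the following holds. If $\gamma>0$, and $Q\supset\cF$ is a polyhedron defined by $N$ inequalities on which $g\ge G^*-\gamma$, then
\[
N\ge c\min(n^r,\gamma^{-r/2}).
\]
\end{thm}

\begin{proof}
\emph{The clouds.}
Enumerate the positions in an $\ell_x\times\ell_y$ matrix as $(a(k),b(k))$ for $k=1,\dots,r$. Let $B$ be a large constant, and put
\[
m=\lfloor n/B\rfloor,\qquad\theta=\frac1{4m},\qquad\delta_k=\frac{4k^2}{n\theta}\le\frac{16k^2}B .
\]
Group $k$ of the first cloud consists of the $4m$ points
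\[
\pm\big(k+\theta(i-\tfrac12)\big)e_{a(k)},\qquad i=-m+1,\dots,m,
\]
where $e_a$ denotes a coordinate vector. Group $k$ of the second cloud consists of $2m$ copies of each of the two points $y_k^\pm=(\delta_k\pm k)e_{b(k)}$. The remaining $n-4mr$ points form group $0$. In the first cloud they are at the origin, and in the second they are all at the point that makes the cloud centered.

For large $B$, every point of group $k$ has norm within $1/4$ of $k$, for $k=0,\dots,r$. Also $|W_\pi|\le C/B$ for all $\pi$, with $C$ independent of $B$. Once $B$ is fixed, we have $c\le S\le C$ and $G^*\le C$.

\emph{The optimal assignments.}
Let $\pi$ be optimal and $A=W_\pi$. Then $\pi$ attains $D(A)$, so it maximizes the sum of $\frac12|x|^2|y|^2+2x^TAy$ over the matched pairs. Suppose that $\pi$ does not preserve the groups. Then there are matched pairs $(x,y)$ and $(x',y')$ with $x$ in a higher group than $x'$, and $y$ in a lower group than $y'$. Exchanging the partners gains at least
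\[
\tfrac12(|x|^2-|x'|^2)(|y'|^2-|y|^2)-C/B\ge\tfrac18-C/B,
\]
which is positive for large $B$. So $\pi$ preserves the groups.

Within group $k$, the gain from sending $\xi e_{a(k)}$ to $y_k^+$ instead of $y_k^-$ is $2k\delta_k\xi^2+4kA_{a(k)b(k)}\xi$. This is strictly convex in $\xi$, so the points sent to $y_k^-$ form a window of $2m$ consecutive points on the axis. The windows are indexed by $j\in\{-m,\dots,m\}$. Window $j$ contains the positive points with $i\le j$ and the negative points with $i\le-j$. Summing over it gives
\[
\sum\xi=2kj,\qquad\sum\xi^2=\text{const}+2k\theta j^2 .
\]
A group preserving assignment with windows $j_1,\dots,j_r$ therefore has
\[
W_{a(k)b(k)}=-\frac{4k^2j_k}n,\qquad
w=\text{const}-\sum_k\frac{4k^2\delta_k\theta j_k^2}n=\text{const}-|W|^2 .
\]
By \eqref{eq:G}, all these assignments have the same cost. One of them is optimal, and so all are. Their matrices $W$ form a grid $\Lambda$ with $(2m+1)^r$ points.

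\emph{The number of inequalities.}
By increasing $\gamma$ we may assume that $\gamma\ge n^{-2}$. Since $N\ge1$, we may also assume that $\gamma$ is less than a small constant. Let $z\in\Lambda$ have all $|j_k|\le m/2$, and let $(z,w)$ be the corresponding optimal point of $\cF$. The ray $\{(z,w+s):s\ge0\}$ leaves $Q$ at some $s\le\gamma$, through an inequality that bounds $w$ from above. This inequality can be written uniquely as $g_A\ge\beta$, and $\beta=G^*-s+|z-A|^2$. It holds at all optimal points, so
\[
|z'-A|^2\ge|z-A|^2-\gamma\qquad\text{for all }z'\in\Lambda .
\]
Choose $z'$ by changing the $k$th entry of $z$ by $\pm h$, where $h$ is the least multiple of $4k^2/n$ with $h\ge\sqrt\gamma$. Both choices lie in $\Lambda$, since $h\le C\sqrt\gamma$ and $\gamma$ is small. It follows that the $k$th entry of $z-A$ is at most $(h^2+\gamma)/(2h)\le h$ in absolute value. Hence $|z-A|\le C\sqrt\gamma$.

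One inequality can thus serve at most $C(n\sqrt\gamma)^r$ of the points $z$. There are at least $cn^r$ such points, so $N\ge c\gamma^{-r/2}$.
\end{proof}

The polytope $Q_N$ has $N+2r+1$ constraints. Taking $n$ to be a large multiple of $N^{1/r}$ shows that the additive rate $N^{-2/r}$ of Proposition~\ref{prop:sep} is optimal among bounds that are uniform in $n$. Taking $\gamma=C\epsilon$ shows that Theorem~\ref{thm:main} is sharp up to a constant factor when $n^{-2}\le\epsilon\le n^{-2/3}$.

\subsection{Dependence on the number of points}

The second example is nearly invariant under all rotations. Note that $U_N-L_N\le G^*$ implies $L_N\ge0$.

\begin{thm}\label{thm:sphere}
Let $d\ge2$, and let $n$ be a sufficiently large multiple of $2^dd!$. There are centered clouds of $n$ points for which Algorithm~\ref{alg} has $L_N<0$ for all $N\le cn^{d/2}$.
\end{thm}

\begin{proof}
For every $m$, the unit sphere of $\mR^d$ has a partition into $m$ cells of equal measure and diameter at most $Cm^{-1/(d-1)}$ \cite{leopardi}. Take $m=n/(2^dd!)$, choose a point in each cell, and apply all signed permutations of the coordinates. This gives a centered cloud with covariance $I/d$. Put $t=n^{-1/(d-1)}$. The uniform measure on the cloud has a coupling with the uniform measure on the sphere that moves no mass further than $Ct$.

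Take any two such clouds, equal or not, and place them in the first $d$ coordinates. The box $Q_1$ forces $w=1/2$ and confines $W$ to its leading $d\times d$ block. By \eqref{eq:G}, we have $g=1/d-|W|^2$ on $Q_1$. Every $W_\pi$ has operator norm at most $1/d$.

Let $Z=PO$ be a polar decomposition, with $P\succeq0$ and $O\in\Orth(d)$. Gluing the two couplings through the sphere gives a coupling $(x,y)$ of the clouds with $|x-Oy|\le Ct$. By Birkhoff's theorem, $\mE\,xy^T$ is a convex combination of the $W_\pi$. Therefore
\begin{equation}\label{eq:support}
\max_\pi\langle Z,W_\pi\rangle\ge\frac{\tr P}d-\frac12\mE\,(x-Oy)^TP(x-Oy)\ge\Big(\frac1d-Ct^2\Big)\tr P .
\end{equation}
The case $Z=I$ gives $G^*\le Ct^2$, and hence $|A_j|^2=1/d-L_j\ge1/d-Ct^2$ for all $j$.

Call $A_j$ \emph{degenerate} if its smallest singular value is less than $1/(2d)$. The square of its largest singular value is then at least
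\[
\frac{1/d-1/(4d^2)-Ct^2}{d-1}\ge\frac1{d^2}+c
\]
for large $n$. So $A_j$ is at distance at least $c$ from every $W_\pi$, and $D(A_j)\ge c^2$. By \eqref{eq:sep} and $G^*\le Ct^2$, at most $C$ iterates are degenerate.

Suppose that $L_N\ge0$. For every $O\in\Orth(d)$, the point $((1+t^2)O/d,\,1/2)$ has $g<0$, so it violates a constraint of $Q_N$. At $w=1/2$ this constraint reads $\langle Z,W\rangle\le\max_\pi\langle Z,W_\pi\rangle$, where $Z\ne0$ is an iterate or a normal of the box. Let $Z=\sum_as_af_ah_a^T$ be a singular value decomposition with $s_1\ge\dots\ge s_d$. By \eqref{eq:support},
\[
\sum_as_a|Oh_a-f_a|^2=2\Big(\sum_as_a-\langle Z,O\rangle\Big)\le Ct^2s_1 .
\]
This always implies $|Oh_1-f_1|\le Ct$, which confines $O$ to a set of Haar measure at most $Ct^{d-1}$. If $Z$ is a nondegenerate iterate, then $1/(2d)\le s_a\le S=1$ for all $a$. In that case $O$ is confined to a ball of radius $Ct$, whose measure is at most $Ct^{d(d-1)/2}$.

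These sets cover $\Orth(d)$, and at most $C$ constraints come from the box or from degenerate iterates. Hence
\[
1\le Ct^{d-1}+CNt^{d(d-1)/2}=C/n+CNn^{-d/2},
\]
and $N\ge cn^{d/2}$ for large $n$.
\end{proof}

\section{Discussion}

An iteration of Algorithm~\ref{alg} consists of one assignment problem and one search over the vertices of a polytope in $\mR^{r+1}$. In fixed dimensions, Theorem~\ref{thm:main} therefore gives a certified $(1+\epsilon)$-approximation with a number of arithmetic operations polynomial in $n$ and $1/\epsilon$, however close to congruent the clouds are. The analysis assumes exact arithmetic, and we make no claim about the bit lengths of the iterates. The constants and the exponent of the logarithm grow quickly with the dimensions and have not been optimized.

It was observed experimentally in \cite{rkk} that instances admitting approximate rotations are harder than those admitting only reflections. The proof of Proposition~\ref{prop:cover} is consistent with this, since a power of $n$ arises only from blocks of two or more comparable covariance eigenvalues.

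The upper and lower bounds match for $n^{-2}\le\epsilon\le n^{-2/3}$, and up to logarithms for fixed $\epsilon$. The exact order between these two regimes remains open. So does the extension to arbitrary weights, where the cycle argument in Proposition~\ref{prop:rigid} needs a replacement.

\end{document}
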